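# A Lossless Reduction of RKHS Bandits to Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on RKHS bandits often look like results on linear bandits with the dimension replaced by the maximum information gain $\gamma_T$, but each has needed its own algorithm and analysis. Takemori and Sato proposed a general reduction based on approximation theory. It needs linear algorithms that tolerate misspecification, and it loses a power of $T$ for Matérn kernels. We remove both limitations. For every kernel and finite arm set, we construct $\gamma_T$ features, up to logarithmic factors, such that no $T$-round experiment can distinguish the RKHS bandit problem from the resulting well-specified linear problem. The equivalence holds in both directions, and the ratio of the two stochastic minimax regrets tends to one. The number of features is optimal for every kernel up to logarithmic factors. For adaptively changing arm sets, we give a second black-box reduction that does not depend on the size of the domain.

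## 1 Introduction

In the RKHS bandit problem, a learner maximizes an unknown function of bounded norm in a reproducing kernel Hilbert space (RKHS) from sequential evaluations. The subject is guided by a rule of thumb: what holds for linear bandits of dimension $D$ should hold for RKHS bandits with $D$ replaced by the maximum information gain $\gamma_T$. In this paper, we turn this rule into a theorem.

Takemori and Sato (2021) took a first step. They approximated the unit ball of the RKHS uniformly by the span of the Newton basis of the $P$-greedy algorithm, and ran a misspecified linear bandit algorithm on this basis. Two issues remain.

First, the dimension is too large. For a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, their method uses $O(T^{d/(2\nu)})$ functions to reach error $T^{-1/2}$, whereas $\gamma_T=\widetilde O(T^{d/(2\nu+d)})$. Their regret bounds are therefore suboptimal, and vacuous if $\nu\le d/2$. They pointed out that the decay of the power function and the misspecified linear bound are both optimal, and attributed the loss to the difference between $L^\infty$ and $L^2$ approximation.

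Second, the reduction is not a black box. Each linear algorithm has to be modified or analyzed again under misspecification.

We show that the $L^\infty$ norm is not the obstacle. We stop the $P$-greedy algorithm after $n=O(\gamma_T)$ steps, when its error is still as large as $\sqrt{n/T}$, and append about $n$ sample paths of the remaining Gaussian process. This lowers the uniform error by a factor of about $\sqrt n$, simultaneously for the whole unit ball. An error of order $T^{-1/2}$ is at the limit of what $T$ noisy observations can detect, so no robustness to misspecification is needed.

### Contributions

Let $\mathcal A$ be the arm set.

1. For every kernel and integer $s\ge1$, we construct $O(s(1+\gamma_T))$ features whose unit ball is within Hausdorff distance $O(\sqrt{\log|\mathcal A|/(sT)})$ of the RKHS unit ball in $L^\infty$ (Theorem 5).
2. We prove that the RKHS problem and this linear problem are statistically equivalent, for every learner and every objective (Theorem 9). For Hölder continuous kernels, dimension $O(\gamma_T\log^3T)$ preserves the stochastic minimax regret up to a factor $1+o(1)$ (Corollary 10).
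3. For every kernel, such an equivalence requires dimension $\Omega(\gamma_T/\log T)$. The dependence on $|\mathcal A|$ is sharp in the worst case (Theorems 6 and 9). On general compact domains, the exponent of the dimension is that of the metric entropy, when the latter is below two (Theorem 7).
4. For arm sets chosen adaptively from an arbitrary domain, we convert any contextual linear bandit algorithm of dimension $O(\gamma_T\log^4T)$ into an RKHS algorithm. Its regret grows by a constant factor plus $O(\sqrt{T\gamma_T})$ (Theorem 12).
5. As examples, unmodified linear algorithms attain regret $\widetilde O(\sqrt{T\gamma_T})$ in the stochastic problem within the running time of Takemori and Sato, and in the adversarial problem with high probability against adaptive adversaries (Corollary 11).

## 2 Related Work

First, we review regret bounds. Srinivas et al. (2010) introduced $\gamma_T$. Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022) proved stochastic regret $\widetilde O(\sqrt{T\gamma_T})$. Ma and Scarlett (2026) proved the lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for non-constant continuous kernels on compact domains. In the adversarial problem, Iwazaki (2026) and Zhang et al. (2026) obtained $\widetilde O(\sqrt{T\gamma_T})$ in expectation against a fixed arm. These upper bounds come from algorithms designed and analyzed for kernels.

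Next, we review finite-dimensional methods. The quadrature features of Mutný and Krause (2018) apply to a special class of very smooth kernels. The Nyström methods of Calandriello et al. (2019) and Iwazaki (2026) use $\widetilde O(\gamma_T)$ features, but these depend on the run, and the analysis is tied to one algorithm. To our knowledge, no black-box reduction of dimension $\widetilde O(\gamma_T)$ was known.

Finally, we credit our tools. That random subspaces can beat linear approximation in $L^\infty$ goes back to Kashin (1977), Garnaev and Gluskin (1984), and Carl and Pajor (1988). Steinwart (2017) described the resulting $\sqrt n$ gap between interpolation and Kolmogorov widths of Sobolev spaces. Splitting a Gaussian process into a finite-rank part and a small remainder is standard (Li and Linde, 1999). Our change of measure is the adaptive composition of Rényi divergences used in differential privacy (Mironov, 2017). Algorithm 2 combines the threshold rule of Engel et al. (2004) with residual sampling (Bhaskara et al., 2019).

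## 3 Problem Formulation

Let $K$ be a positive semi-definite kernel on a set $\Omega$ with $K(x,x)\le1$, and assume that it does not vanish identically on $\mathcal A\subseteq\Omega$. Let $\mathcal H$ be its RKHS and put $K_x=K(\cdot,x)$. We denote by $\mathcal B_K$ the unit ball of $\mathcal H$, restricted to $\mathcal A$. Other norm bounds follow by scaling. The maximum information gain is
$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal A}\tfrac12\log\det\big(I+(K(x_i,x_j))_{i,j}\big).$$
It is nondecreasing in $T$, and subadditive by Fischer's inequality. We write $C,c$ for positive absolute constants and assume $T\ge3$.

In the *stochastic* problem, the learner selects $x_t\in\mathcal A$ and observes $f(x_t)+\varepsilon_t$ for a fixed $f\in\mathcal B_K$. In the *adversarial* problem, it observes $f_t(x_t)$, where $f_t\in\mathcal B_K$ may depend on earlier actions. The regret is
$$R(T)=\sup_{x\in\mathcal A}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big),$$
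with $f_t=f$ in the stochastic case.

A feature map $\phi:\mathcal A\to\mathbb R^D$ defines the kernel $K_\phi(x,y)=\langle\phi(x),\phi(y)\rangle$. Its unit ball is $\mathcal B_\phi=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|_2\le1\}$, and its bandit problem is the linear bandit problem.

To cover other objectives and other feedback, we use a general model. A *channel* is a family $(W_u)_{u\in\mathbb R}$ of mutually absolutely continuous distributions. It is *$\sigma$-smooth* if
$$\int\Big(\frac{dW_u}{dW_v}\Big)^q dW_v\le\exp\Big(\frac{q(q-1)(u-v)^2}{2\sigma^2}\Big)\qquad\text{for all }u,v\text{ and }q>1.$$
The Gaussian channel $\mathcal N(u,\sigma^2)$ is $\sigma$-smooth. The logistic channel $\mathrm{Bernoulli}(1/(1+e^{-u}))$ is $2$-smooth: the logarithm of the left side vanishes at $q=0,1$, and its second derivative in $q$ is at most $(u-v)^2/4$.

In round $t$ of a *protocol*, an arbitrary randomized rule maps the past to a function $f_t\in\mathcal B_K$, a query $z_t\in\mathbb R^{\mathcal A}$ with $\|z_t\|_1\le1$, an offset $e_t\in\mathbb R$, and any other variables. The rule represents both the learner and the environment. Then $y_t$ is drawn from $W_u$ with $u=\sum_xz_t(x)f_t(x)+e_t$. The *transcript* consists of all these variables and any final output.

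Pairwise comparisons correspond to $z_t=(\delta_x-\delta_{x'})/2$. Problems with non-Gaussian noise, or with no noise, become protocols when the learner adds Gaussian noise to its observations. The original noise is then $e_t$.

## 4 Results from Approximation Theory

In this section, we approximate $\mathcal B_K$ by the unit ball of a kernel of low rank. Proofs for this and the following sections are in the appendix.

### 4.1 A Distance between Kernels

**Definition 1.** For kernels $K,K'$ on $\mathcal A$, let $\Delta(K,K')$ be the Hausdorff distance between $\mathcal B_K$ and $\mathcal B_{K'}$ in $L^\infty(\mathcal A)$.

**Lemma 2.** With $z$ ranging over finitely supported vectors,
$$\Delta(K,K')=\sup_{\|z\|_1\le1}\Big|\sqrt{z^{\mathrm T}Kz}-\sqrt{z^{\mathrm T}K'z}\Big|.$$
Every function in either ball is within this distance of a function in the other.

In particular, $\|\phi(x)\|_2\le1+\Delta(K,K_\phi)$ for every feature map $\phi$.

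### 4.2 The $P$-greedy Algorithm with a Random Remainder

Let $\mathcal A$ be finite. At step $i$, the $P$-greedy algorithm (De Marchi et al., 2005) selects the arm $\xi_i$ for which $K_{\xi_i}$ is farthest from the span of $K_{\xi_1},\dots,K_{\xi_{i-1}}$. Gram–Schmidt orthonormalization gives the Newton basis $N_1,N_2,\dots$. The maximum of the power function after $n$ steps is the nonincreasing sequence
$$P_n=\max_{x\in\mathcal A}\Big\|K_x-\sum_{i\le n}N_i(x)N_i\Big\|_{\mathcal H}.$$

**Lemma 3.** Let $1\le n\le T$ and $\xi_1,\dots,\xi_n\in\mathcal A$. If each $K_{\xi_i}$ has squared distance at least $n/T$ from the span of its predecessors, then $n\le5\gamma_T$.

> **Algorithm 1: Construction of the features**
>
> **Input:** $K$, a finite set $\mathcal A$, $T$, an integer $s\ge1$, an admissible error $\mathfrak e\ge0$.
>
> 1. Run the $P$-greedy algorithm. Let $n\ge1$ be the least index with $P_n^2\le n/T$. Let $M\ge n$ be the least index with $P_M\le\mathfrak e$.
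> 2. Draw an $sn\times(M-n)$ matrix $G$ with independent standard normal entries.
> 3. Return $\phi(x)=\big(N_1(x),\dots,N_n(x),\ (sn)^{-1/2}G\,(N_{n+1}(x),\dots,N_M(x))^{\mathrm T}\big)$.

If $\mathfrak e=0$, the last $sn$ features are scaled independent sample paths of the Gaussian process with covariance $K$, conditioned to vanish at $\xi_1,\dots,\xi_n$. We analyze them with the matrix deviation inequality.

**Theorem 4** (Schechtman, 2006; Liaw et al., 2017). Let $G$ be a standard Gaussian matrix with $m$ rows, $g$ a standard Gaussian vector, and $U$ a bounded subset of a Euclidean space. With probability at least $1-\delta$,
$$\sup_{u\in U}\big|\|Gu\|_2-\sqrt m\,\|u\|_2\big|\le C\Big(\mathbf E\sup_{u\in U}|\langle g,u\rangle|+\sqrt{\log(1/\delta)}\,\sup_{u\in U}\|u\|_2\Big).$$

**Theorem 5.** Algorithm 1 returns $D=(s+1)n\le(s+1)(5\gamma_T+1)$ features in time $O(|\mathcal A|M(M+D))$. With probability at least $1-\delta$,
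$$\Delta(K,K_\phi)\le\mathfrak e+C\sqrt{\frac{\log(2|\mathcal A|/\delta)}{sT}}.$$

*Remark.* (i) For kernels of finite smoothness $\nu$, such as Matérn kernels, $P_n=O(n^{-\nu/d})$ (Santin and Haasdonk, 2017; Takemori and Sato, 2021). Hence $n=O(T^{d/(2\nu+d)})$.

(ii) Suppose that $\mathcal A\subseteq[0,1]^d$ is infinite and $x\mapsto K_x$ is Hölder continuous. Choose a subset of size $T^{O(1)}$ and a map $\pi$ onto it with $\|K_x-K_{\pi(x)}\|_{\mathcal H}\le1/T$. Run Algorithm 1 on the subset and use $\phi\circ\pi$. By Lemma 2, this adds at most $1/T$ to $\Delta$, so $\log|\mathcal A|$ may be replaced by $O(\log T)$.

### 4.3 Optimality of the Dimension

**Theorem 6.** (i) For every $K$ and $\mathcal A$, if all $f\in\mathcal B_K$ are within uniform distance $\epsilon$ of a linear space of dimension $D\ge1$, then
$$\gamma_T\le(1+11T\epsilon^2)\,D\log(eT).$$
(ii) Let $K(x,y)=p^2\mathbf 1\{x=y\}$ with $0<p\le1$, and let $|\mathcal A|\ge\max(T,4D^2)$. Then every $\phi:\mathcal A\to\mathbb R^D$ satisfies
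$$T\Delta(K,K_\phi)^2\ge c\,\gamma_T\min\{1,\ \log|\mathcal A|/D\}.$$

Part (i) shows that Theorem 5 is optimal for each kernel up to logarithms. Part (ii) shows that, when $D\ge\log|\mathcal A|$, its trade-off between dimension and error is sharp in the worst case up to constants.

When $\mathcal A$ has no small discretization, metric entropy takes the place of $\gamma_T$. Let $D(\epsilon)$ be the least dimension of a feature map with $\Delta(K,K_\phi)\le\epsilon$. Let $H(\epsilon)$ be the logarithm of the number of $L^\infty$ balls of radius $\epsilon$ needed to cover $\mathcal B_K$.

**Theorem 7.** Let $K$ be continuous on a compact metric space $\mathcal A$. Then $H(2\epsilon)\le D(\epsilon)\log(1+4/\epsilon)$ for $\epsilon\le1$. Conversely, if $H(\epsilon)=O(\epsilon^{-p})$ with $0<p<2$, then $D(\epsilon)=O(\epsilon^{-p}\log^p(1/\epsilon))$.

## 5 Problems with Small Misspecification

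The following lemma replaces the analysis of individual algorithms under misspecification.

**Lemma 8.** Let $\mathbf P$ and $\mathbf Q$ be laws of a transcript generated by the same rules, except that $y_t\sim W_{u_t}$ under $\mathbf P$ and $y_t\sim W_{v_t}$ under $\mathbf Q$. Here $W$ is $\sigma$-smooth, and $u_t,v_t$ are functions of the transcript before $y_t$. Let
$$F=\Big\{\sum_{t=1}^T(u_t-v_t)^2\le\kappa\sigma^2\Big\}.$$
If a statistic $Z\in[0,1]$ vanishes outside $F$ and $\mathbf E_{\mathbf Q}Z\le\eta$ with $0<\eta\le1$, then
$$\mathbf E_{\mathbf P}Z\le\min\Big\{\sqrt{e^\kappa\eta},\ \ \eta\exp\sqrt{2\kappa\log(1/\eta)}\Big\}.\tag{1}$$
If $F$ always holds, then $\mathbf P$ and $\mathbf Q$ are within total variation distance $\sqrt\kappa/2$.

The first bound in (1) transfers high-probability guarantees. The second transfers the expectation of a nonnegative loss.

## 6 Main Results

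### 6.1 Fixed Arm Set

Let $S:\mathcal B_K\to\mathcal B_\phi$ be a map. The *$S$-version* of a protocol uses the same rules, but draws $y_t$ using $Sf_t$ in place of $f_t$. It is an exactly linear problem. The learner never has to compute $S$.

**Theorem 9.** (i) Let $\phi$ be the output of Algorithm 1, and put $\Delta=\Delta(K,K_\phi)$ and $\kappa=T\Delta^2/\sigma^2$. There is a map $S:\mathcal B_K\to\mathcal B_\phi$ with $\|Sf-f\|_\infty\le\Delta$ such that the following holds for every protocol with a $\sigma$-smooth channel. The law $\mathbf P$ of the protocol and the law $\mathbf Q$ of its $S$-version are within total variation distance $\sqrt\kappa/2$, and (1) holds for every statistic $Z\in[0,1]$. The same is true with $\mathcal B_K$ and $\mathcal B_\phi$ interchanged. If $\mathfrak e=0$, then with probability at least $1-\delta$ over the features,
$$D\le(s+1)(5\gamma_T+1),\qquad\kappa\le\frac{C\log(2|\mathcal A|/\delta)}{\sigma^2s}.$$

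(ii) Conversely, consider the stochastic problem with noise $\mathcal N(0,\sigma^2)$ and any $\phi:\mathcal A\to\mathbb R^D$, $D\ge1$. Suppose that for each $f\in\mathcal B_K$ there is $\theta\in\mathbb R^D$ such that, for every learner, the observations under $f$ and under $\langle\theta,\phi\rangle$ are within total variation distance $1/2$. Then
$$D\ge\frac{\gamma_T}{(1+44\sigma^2)\log(eT)}.$$

The linear learner is run unchanged. Thus restrictions such as a limit on batches or switches, or differential privacy of the rewards, are inherited.

The reduction preserves even the leading constant of the minimax regret. Let $\mathcal R_T(K)$ be the minimax expected regret of the stochastic problem with noise $\mathcal N(0,\sigma^2)$, for fixed $\sigma>0$.

**Corollary 10.** Let $\mathcal A\subseteq[0,1]^d$, and suppose that $x\mapsto K_x$ is Hölder continuous and non-constant on $\mathcal A$. There are feature maps $\phi_T$ of dimension $O(\gamma_T\log^3T)$ such that
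$$\lim_{T\to\infty}\frac{\mathcal R_T(K_{\phi_T})}{\mathcal R_T(K)}=1.$$

For high-probability bounds, $s=1$ is usually enough. The dimension is then $O(1+\gamma_T)$, and (1) costs an additional $O(\log|\mathcal A|)$ in $\log(1/\delta)$. Linear regret bounds for finite arm sets already contain this term. We illustrate this with two known results for $N$ arms in dimension $D$, each holding with probability at least $1-\delta$.

- With bounded mean rewards and independent sub-Gaussian noise, PHASED ELIMINATION has regret $O(\sqrt{DT\log(N\log(T)/\delta)})$ and running time $\widetilde O((N+T)D^2)$ (Lattimore et al., 2020, as stated by Takemori and Sato, 2021).
- With linear rewards in $[-1,1]$ chosen by an adaptive adversary, the exponential weights algorithm of Zimmert and Lattimore (2022) has regret $O(\sqrt{DT\log(N/\delta)})$.

**Corollary 11.** Run Algorithm 1 with $s=1$ and $\mathfrak e=T^{-1/2}$, and add standard Gaussian noise to each observation. Each of the following holds with probability at least $1-2\delta$.

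(i) In the stochastic problem with independent sub-Gaussian noise, PHASED ELIMINATION has regret
$$O\Big(\sqrt{T(1+\gamma_T)\log(|\mathcal A|\log(T)/\delta)}\Big).$$
The total running time is $\widetilde O(|\mathcal A|M^2+Tn^2)$.

(ii) In the adversarial problem, the algorithm of Zimmert and Lattimore, run on the features $(\phi(x),1)$ with rescaled and clipped observations, has regret
$$O\Big(\sqrt{T(1+\gamma_T)}\,\log(T|\mathcal A|/\delta)\Big).$$

For smoothness $\nu$, both bounds are $\widetilde O(T^{(\nu+d)/(2\nu+d)})$. The earlier reduction gives the exponents $\frac12+\frac d{4\nu}$ and $\frac12+\frac d{2\nu}$, respectively. Its stochastic algorithm has running time $\widetilde O((|\mathcal A|+T)M^2)$, and $n\le M$.

### 6.2 Changing Arm Sets

Now let $\Omega$ be arbitrary. In round $t$, the environment presents a set $\mathcal A_t\subseteq\Omega$ of at most $k$ arms, which may depend on the past. The reward function is a fixed $f$ with $\|f\|_{\mathcal H}\le1$, and the noise is standard Gaussian. The regret is $\sum_t(\max_{x\in\mathcal A_t}f(x)-f(x_t))$, and $\gamma_T$ is computed on $\Omega$. By Theorem 6(ii), no fixed feature map works in this generality, so we let the features change.

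Let $L=\lceil\log^2T\rceil$, and let $\Gamma$ be a known number with $\max(1,\gamma_T)\le\Gamma\le T/(6L)$. Put
$$n_0=\lfloor5L\Gamma\rfloor+1,\qquad\tau=\frac{n_0}{LT},\qquad\beta=2+2\log(2T^2),$$
$$n_1=\lceil n_0+4(1+\beta)L\Gamma+\log T\rceil,\qquad J=\lceil\log_2(Tn_1)\rceil,\qquad D=3n_1J.$$
Then $\tau\le\min(1/L,\,6\Gamma/T)$, $J=O(\log T)$ and $D=O(\Gamma\log^4T)$.

Divide the coordinates of $\mathbb R^D$ into $J$ blocks of size $3n_1$. We maintain an orthonormal list $N_1,N_2,\dots$ in $\mathcal H$, initially empty, and write $r(x)=K_x-\sum_iN_i(x)N_i$. To *pivot* on $x$, append $r(x)/\|r(x)\|$ to the list and assign to it one uniformly random unused coordinate in each block. The feature vector of $x$ has the entry $N_i(x)$ in every coordinate assigned to $N_i$, and zero elsewhere. Its squared norm is at most $J$.

> **Algorithm 2: Reduction for changing arm sets**
>
> **Input:** a linear bandit algorithm $\mathcal L$ of dimension $D$. In round $t$:
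>
> 1. While some $x\in\mathcal A_t$ has $\|r(x)\|^2>\tau$, pivot on $x$.
> 2. Give the feature vectors of $\mathcal A_t$ to $\mathcal L$, play its choice $x_t$, and give it the observation.
> 3. With probability $L\|r(x_t)\|^2$, pivot on $x_t$.
>
> Once the list has $n_1$ elements, omit steps 1 and 3.

**Theorem 12.** Suppose that $\mathcal L$ has expected regret at most $\rho$ in every well-specified linear problem with standard Gaussian noise, $\|\theta\|_2^2\le2J$, and at most $k$ adaptively chosen arms per round of squared norm at most $J$. Then Algorithm 2 satisfies
$$\mathbf E R(T)\le C\big(\rho+\sqrt{T\Gamma}\big).$$
Besides running $\mathcal L$, it uses $\widetilde O(k\Gamma^2)$ operations and kernel evaluations per round.

Step 1 controls the error on all arms. Step 3 makes the total squared error on the played arms $O(1/\log T)$.

The random coordinates solve a different problem. The coefficients $\langle f,N_i\rangle$ depend on the learner's past actions, whereas the guarantee of $\mathcal L$ requires a parameter fixed in advance. In the proof, we store a supply of binary digits in a randomly permuted fixed parameter and reveal them as they are needed.

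## 7 Discussion

The earlier reduction combined two optimal results and obtained a suboptimal one. The power function is optimal among *linear* rules $f\mapsto\theta$. A bandit reduction needs only the existence of $\theta$, so the relevant quantity is the Kolmogorov width. Our map $S$ need not be linear, and the factor $\sqrt n$ that it gains is the factor lost in the misspecified linear bound.

Our results have several limitations.

- Logarithmic gaps remain between Theorems 5 and 6(i), and we have not optimized the logarithms in Theorem 12.
- Adversarial regret can be negative, so a bound only on its expectation does not transfer through (1). This is why Corollary 11(ii) starts from a high-probability bound.
- Guarantees that exploit very small noise require a larger dimension, since $\kappa$ scales as $\sigma^{-2}$.
- Any geometric assumption that a linear theorem makes on the arms must be checked for our features.

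## 8 Conclusion

We showed that the RKHS bandit problem is statistically equivalent to a linear bandit problem, and that the least dimension of such a problem is the maximum information gain, up to factors logarithmic in the horizon and the number of arms. We also gave a reduction for changing arm sets on arbitrary domains.

## Appendix A Proofs

### A.1 Proof of Lemma 2

The sets $\mathcal B_K$ and $\mathcal B_{K'}+[-\epsilon,\epsilon]^{\mathcal A}$ are convex and compact under pointwise convergence. The continuous linear functionals for this topology are the finitely supported vectors $z$. The support functions of the two sets are $\sqrt{z^{\mathrm T}Kz}$ and $\sqrt{z^{\mathrm T}K'z}+\epsilon\|z\|_1$. By separation, the first set is contained in the second if and only if the first function is at most the second. Interchanging $K$ and $K'$ completes the proof. ∎

### A.2 Proof of Lemma 3

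The determinant of the Gram matrix $K_\xi$ is the product of the squared distances, so $\det K_\xi\ge(n/T)^n$. Repeat each point $j=\lfloor T/n\rfloor\ge T/(2n)$ times. By Minkowski's determinant inequality,
$$e^{2\gamma_T}\ge\det(I+jK_\xi)\ge\big(1+j(\det K_\xi)^{1/n}\big)^n\ge(3/2)^n.$$
The lemma follows from $2/\log(3/2)<5$. ∎

### A.3 Proof of Theorem 5

We first prove a general estimate. Let $E_0,E_1$ be orthogonal finite-dimensional subspaces of $\mathcal H$. Write $K_x=a_x+b_x+c_x$, where $a_x\in E_0$, $b_x\in E_1$, and $c_x$ is orthogonal to both. In orthonormal coordinates, put $\phi(x)=(a_x,\ m^{-1/2}Gb_x)$, where $G$ is standard Gaussian with $m$ rows.

For $\|z\|_1\le1$, let $a=\sum_xz_xa_x$, and define $b,c$ likewise. Then
$$z^{\mathrm T}Kz=\|a\|^2+\|b\|^2+\|c\|^2,\qquad z^{\mathrm T}K_\phi z=\|a\|^2+\|Gb\|^2/m.$$
The square roots of these quantities differ by at most $\|c\|+\big|\|b\|-\|Gb\|/\sqrt m\big|$.

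Apply Theorem 4 to the absolutely convex hull of $\{b_x\}$. Both suprema on its right side are unchanged by taking this hull. By Lemma 2, with probability at least $1-\delta$,
$$\Delta(K,K_\phi)\le\sup_x\|c_x\|+\frac C{\sqrt m}\Big(\mathbf E\sup_x|\langle g,b_x\rangle|+\sqrt{\log(1/\delta)}\,\sup_x\|b_x\|\Big).\tag{2}$$

In Algorithm 1, we have $m=sn$, $\|c_x\|\le\mathfrak e$ and $\|b_x\|\le P_n\le\sqrt{n/T}$. The expectation in (2) is at most $P_n\sqrt{2\log(2|\mathcal A|)}$. This proves the error bound.

Since $P_n\le1$, we have $n\le T$. If $n\ge2$, then $P_0^2\ge\dots\ge P_{n-1}^2>(n-1)/T$, and Lemma 3 gives $n-1\le5\gamma_T$. Computing the Newton basis takes time $O(|\mathcal A|M^2)$, and multiplying by $G$ takes time $O(|\mathcal A|MD)$. ∎

### A.4 Proof of Theorem 6

(i) First assume $2eT\epsilon^2\le1$. If $D>T$, then $\gamma_T\le T/2\le D$, so assume $D\le T$.

Take $j>D$ arms, with repetitions allowed, and let $\lambda_1\ge\dots\ge\lambda_j$ be the eigenvalues of their Gram matrix. Evaluation at these arms maps $\mathcal B_K$ onto an ellipsoid with semi-axes $\sqrt{\lambda_i}$. This ellipsoid is within Euclidean distance $\epsilon\sqrt j$ of a subspace of dimension at most $D$. Hence $\lambda_{D+1}\le j\epsilon^2$. Since $\sum_i\lambda_i\le j$, the determinant is at most $(j/D)^D(j\epsilon^2)^{j-D}$. For $j\le D$ arms, it is at most one.

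Now expand $\det(I+K_{T})$ in principal minors, where $K_T$ is the Gram matrix of any $T$ arms:
$$\det(I+K_T)\le\sum_{j\le D}\binom Tj+\sum_{j>D}\Big(\frac{eT}j\Big)^j\Big(\frac jD\Big)^D(j\epsilon^2)^{j-D}\le\Big(\frac{eT}D\Big)^D\sum_{i\ge0}(eT\epsilon^2)^i\le2\Big(\frac{eT}D\Big)^D.$$
Thus $\gamma_T\le D\log(eT)$. This argument is valid for every $T\ge1$.

Next assume $2e\epsilon^2\le1<2eT\epsilon^2$, and put $T'=\lfloor1/(2e\epsilon^2)\rfloor$. By subadditivity,
$$\gamma_T\le\lceil T/T'\rceil\gamma_{T'}\le(1+4eT\epsilon^2)D\log(eT).$$
Finally, if $2e\epsilon^2>1$, the claim follows from $\gamma_T\le T/2$.

(ii) We use the theorem of Garnaev and Gluskin (1984): if $1\le D\le N/2$, every subspace of $\mathbb R^N$ of dimension at most $D$ has $\ell_\infty$ distance at least $c\min\{1,\sqrt{\log(N/D)/D}\}$ from some Euclidean unit vector. Here $N=|\mathcal A|$, and $\mathcal B_K$ is the Euclidean ball of radius $p$. The claim follows from $\log(N/D)\ge\frac12\log N$ and $\gamma_T\le Tp^2/2$. ∎

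### A.5 Proof of Theorem 7

If $\Delta(K,K_\phi)\le\epsilon\le1$, then $\mathcal B_\phi$ lies in an $L^\infty$ ball of radius two in a space of dimension at most $D$. It therefore has an $\epsilon$-net of size $(1+4/\epsilon)^D$. This is a $2\epsilon$-net of $\mathcal B_K$.

For the converse, let $u:\mathcal H\to C(\mathcal A)$ be the restriction operator. Its entropy numbers satisfy $e_j(u)=O(j^{-1/p})$. For an operator $v$ on $\mathcal H$, let $\ell(v)$ be the supremum of $(\mathbf E\|vg\|^2)^{1/2}$ over standard Gaussian vectors $g$ on finite-dimensional subspaces. We use two known facts about a compact operator $u$ from a Hilbert space to a Banach space.

- If $e_j(u)=O(j^{-a})$ with $a>0$, then $e_j(u^*)=O(j^{-a})$ (Tomczak-Jaegermann, 1987).
- $\inf_{\operatorname{rank}v<n}\ell(u-v)\le C\sum_{j\ge cn}j^{-1/2}(1+\log j)\,e_j(u^*)$ (Pisier, 1989, Chapter 9; Li and Linde, 1999).

Since $p<2$, there is $v$ of rank less than $n$ with $\ell(u-v)=O(n^{1/2-1/p}\log n)$. Let $E_0=(\ker v)^\perp$. By compactness, there is a finite-dimensional $E_1\subseteq\ker v$ such that every $K_x$ is within $n^{-1/p}$ of $E_0\oplus E_1$.

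For $g$ standard Gaussian on $E_1$, we have $\sup_x|\langle g,b_x\rangle|=\|(u-v)g\|_\infty$. Thus (2), with $m=n$ and $\delta=1/2$, gives at most $2n$ features with $\Delta=O(n^{-1/p}\log n)$. Solving for $n$ proves the claim. ∎

### A.6 Proof of Lemma 8

Let $\Lambda=d\mathbf P/d\mathbf Q=\prod_t(dW_{u_t}/dW_{v_t})(y_t)$. Conditioning round by round and using smoothness, we obtain
$$\mathbf E_{\mathbf Q}\Big[\Lambda^q\exp\Big(-\frac{q(q-1)}{2\sigma^2}\sum_t(u_t-v_t)^2\Big)\Big]\le1.$$
Hence $\mathbf E_{\mathbf Q}[\Lambda^q\mathbf 1_F]\le e^{q(q-1)\kappa/2}$. Hölder's inequality gives
$$\mathbf E_{\mathbf P}Z=\mathbf E_{\mathbf Q}[\Lambda\mathbf 1_FZ]\le e^{(q-1)\kappa/2}\,\eta^{1-1/q}.$$
The choices $q=2$ and $q=1+\sqrt{2\log(1/\eta)/\kappa}$ give (1). Degenerate cases follow by taking limits.

If $F$ always holds, the Rényi divergence of order $q$ is at most $q\kappa/2$. Letting $q\to1$ gives $\mathrm{KL}(\mathbf P\|\mathbf Q)\le\kappa/2$, and we apply Pinsker's inequality. ∎

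### A.7 Proof of Theorem 9

(i) By Lemma 2, the set of $\theta$ with $\|\theta\|_2\le1$ and $\|f-\langle\theta,\phi\rangle\|_\infty\le\Delta$ is nonempty. It is also compact and convex. Its element of least norm defines a Borel map $S$. The reverse map is defined in the same way. Since $\|z_t\|_1\le1$, the channel inputs of the two protocols differ by at most $\Delta$ in every round. Now apply Lemma 8 and Theorem 5.

(ii) Consider the learner that always plays $x$, and let $h=|f(x)-\langle\theta,\phi(x)\rangle|$. The total variation distance is $2\Phi(h\sqrt T/(2\sigma))-1$, where $\Phi$ is the standard normal distribution function. It is at most $1/2$ only if $h\le2\sigma/\sqrt T$. Apply Theorem 6(i) with $\epsilon=2\sigma/\sqrt T$. ∎

### A.8 Proof of Corollary 10

Take $s=\lceil\log^3T\rceil$, $\mathfrak e=0$ and $\delta=1/2$, and discretize as in the remark after Theorem 5. This gives features of the stated dimension with $T\Delta^2=O(\log^{-2}T)$.

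For large $T$, the regret in both problems lies in $[0,4T]$. On a given sequence of arms, the regrets for two functions at distance $\Delta$ differ by at most $2T\Delta=o(\sqrt T)$. Suppose that a learner has worst-case expected regret $\rho$ in one problem. Apply (1) to this regret divided by $4T+1$, with $\eta=(\rho+1)/(4T+1)$. The learner's expected regret in the other problem is then at most
$$(\rho+1)\exp\sqrt{2\kappa\log(4T+1)}+2T\Delta=(1+o(1))\rho+o(\sqrt T).$$

It remains to check that $\mathcal R_T(K)=\Omega(\sqrt T)$. Choose $h\in\mathcal B_K$ with $\omega=\sup h-\inf h>0$, and let $f_\pm=\pm\sigma h/(2\sqrt T)$. On every sequence of arms, the regrets for $f_+$ and $f_-$ are nonnegative and sum to $\sigma\omega\sqrt T/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. So one of the two expected regrets is at least $\sigma\omega\sqrt T/8$. ∎

### A.9 Proof of Corollary 11

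With probability at least $1-\delta$, we have $D=O(1+\gamma_T)$ and $\kappa=T\Delta^2\le C\log(2|\mathcal A|/\delta)$. We may assume $\Delta\le1$, since otherwise the bounds are trivial. Put $\delta'=e^{-\kappa}\delta^2/2$. By (1), an event of probability at most $2\delta'$ in the $S$-version has probability at most $\delta$ in the original problem. The two regrets differ by at most $2T\Delta=2\sqrt{\kappa T}$.

(i) The $S$-version is a linear bandit problem with independent sub-Gaussian noise. Apply the guarantee of PHASED ELIMINATION at confidence $\delta'$.

(ii) Write $Sf_t=\langle\theta_t,\phi\rangle$, and let $g_t$ be the added noise. In the $S$-version, the observation is $\langle(\theta_t,g_t),(\phi(x_t),1)\rangle$. Since $g_t$ may be drawn before $x_t$, this is an adaptive linear adversary. The terms $g_t$ cancel in the regret.

Let $b=2+\sqrt{2\log(2T/\delta')}$. The learner divides its observations by $b$ and clips them to $[-1,1]$. Except with probability $\delta'$, all $|g_t|\le b-2$, and the run coincides with the run against the bounded adversary that clips $g_t$ at $\pm(b-2)$. So the linear regret is $O(b\sqrt{DT\log(|\mathcal A|/\delta')})$ except with probability $2\delta'$. ∎

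### A.10 Proof of Theorem 12

Let $\mathbf P$ be the law of the run of Algorithm 2. Its transcript includes the pivots and the assigned coordinates.

**Step 1: pivots and residuals.** Step 1 of the algorithm makes fewer than $n_0$ pivots in total. Otherwise, Lemma 3 with horizon $LT$ would give $n_0\le5\gamma_{LT}\le5L\Gamma$, a contradiction.

If step 3 is executed in round $t$, put $v_t=\sqrt L\,K_{x_t}$ and $u_t=\sqrt L\,r(x_t)$, using the residual before that step. Otherwise put $u_t=v_t=0$. Let $p_t=\|u_t\|^2\le1$, and let $\zeta_t\sim\mathrm{Bernoulli}(p_t)$ indicate a pivot in step 3. At most $2T$ points are ever played or pivoted on. Orthonormalizing their kernel sections in order of appearance, we may regard $u_t,v_t$ as vectors of $\mathbb R^{2T}$ that are determined before $\zeta_t$.

Let $X_t=\zeta_tu_tu_t^{\mathrm T}/p_t$, with $X_t=0$ if $p_t=0$. The pivot directions are orthonormal, so $\sum_tX_t\preceq I$. Conditionally on everything before $\zeta_t$,
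$$\log\mathbf E e^{-X_t}=\log\big(I-(1-e^{-1})u_tu_t^{\mathrm T}\big)\preceq-\tfrac12u_tu_t^{\mathrm T}.$$
By Lieb's theorem, $\mathbf E\operatorname{Tr}e^{A+Y}\le\operatorname{Tr}e^{A+\log\mathbf Ee^Y}$ for a fixed symmetric $A$ and a random symmetric $Y$ (Tropp, 2011). Applying this round by round gives
$$\mathbf E\operatorname{Tr}\exp\Big(\sum_t\big(\tfrac12u_tu_t^{\mathrm T}-X_t\big)\Big)\le2T.$$
We also have $\mathbf E\exp(\sum_t(\zeta_t-2p_t))\le1$. By Markov's inequality, there is an event $F_0$ with $\mathbf P(F_0)\ge1-2/T$ on which
$$\sum_tu_tu_t^{\mathrm T}\preceq\beta I,\qquad\sum_t\zeta_t\le2\sum_tp_t+\log T.\tag{3}$$

Put $V_t=I+\sum_{j\le t}v_jv_j^{\mathrm T}$. For $j\le t$, the vector $v_j-u_j$ lies in the span of the list before step 3 of round $j$, and so is orthogonal to $u_t$. Therefore $\langle v_t,u_t\rangle=p_t$, and $u_t^{\mathrm T}V_tu_t\le(1+\beta)p_t$ on $F_0$. By the Cauchy–Schwarz inequality,
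$$p_t\le(1+\beta)\,v_t^{\mathrm T}V_t^{-1}v_t\le(1+\beta)\log\frac{\det V_t}{\det V_{t-1}}.$$
Since $\log\det V_T\le2\gamma_{LT}\le2L\Gamma$, we get $\sum_tp_t\le2(1+\beta)L\Gamma$. Thus, on $F_0$, the list always has fewer than $n_1$ elements, and no step is omitted.

**Step 2: rounding.** Let $a_i=\langle f,N_i\rangle$, so that $\sum_ia_i^2\le1$. Truncate the binary expansion of $|a_i|$ after $J$ digits, writing $1=0.11\ldots$, and restore the sign. This gives
$$\bar a_i=\sum_{j=1}^Js_{ij}2^{-j},\qquad s_{ij}\in\{-1,0,1\},\qquad|a_i-\bar a_i|\le2^{-J}.$$
Let $m_t=\sum_i\bar a_iN_i$, summed over the list in step 2 of round $t$. Then $|m_t|\le1$, and
$$|f(x)-m_t(x)-\langle f,r(x)\rangle|\le n_12^{-J}\le1/T.$$
Define $R'=\sum_t(\max_{x\in\mathcal A_t}m_t(x)-m_t(x_t))\in[0,2T]$. On $F_0$, step 1 of the algorithm and (3) give
$$R(T)\le R'+2T\sqrt\tau+2,\qquad\sum_t\big(f(x_t)-m_t(x_t)\big)^2\le\kappa:=\frac{2\beta}L+\frac2T.\tag{4}$$
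Let $\mathbf Q$ be the law of the same interaction when the observation in round $t$ has mean $m_t(x_t)$.

**Step 3: $\mathbf Q$ is a mixture of linear problems.** If $s_{ij}\ne0$, then $|a_i|\ge2^{-j}$. So in any run, at most $c_j=\min(n_1,4^j)$ indices $i$ have $s_{ij}\ne0$.

Before the interaction, draw $\theta\in\mathbb R^D$ as follows. Block $j$ contains $c_j$ entries $2^{-j}$, $c_j$ entries $-2^{-j}$, and $3n_1-2c_j\ge n_1$ zeros. The blocks are arranged independently in uniformly random order. Then $\|\theta\|_2^2\le2J$.

Consider the linear environment that knows $f$ and $\theta$ and simulates both the RKHS environment and Algorithm 2, with one change. When $N_i$ is created, it assigns in block $j$ a coordinate chosen uniformly among the unused ones where $\theta$ equals $s_{ij}2^{-j}$. Such a coordinate always exists. The inner product of $\theta$ with the feature vector of $x$ is then exactly $m_t(x)$. Conditionally on $\theta$, this is a well-specified linear problem of the kind in the theorem, and its regret is $R'$.

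We claim that, after averaging over $\theta$, its transcript has law $\mathbf Q$. Suppose that, given the transcript so far, the unused entries of the blocks are arranged independently and uniformly. This is true at the start. By symmetry, a uniformly chosen unused position holding a prescribed value is uniform among all unused positions. Given this position, the other entries are still uniformly arranged. No other step depends on the unused entries. By induction, the coordinates are assigned with the same law as in Algorithm 2, which proves the claim. Hence $\mathbf E_{\mathbf Q}R'\le\rho$.

**Step 4: change of measure.** Apply Lemma 8 with
$$Z=\frac{\mathbf 1_{F_0}R'}{2T+1},\qquad\eta=\frac{\min(\rho,2T)+1}{2T+1}.$$
By (4), $\kappa=O(1/\log T)$, while $\log(1/\eta)\le\log(2T+1)$. Therefore $\mathbf E_{\mathbf P}[\mathbf 1_{F_0}R']\le C(\rho+1)$. The complement of $F_0$ contributes at most $4$ to the expected regret. The bound now follows from (4) and $\tau\le6\Gamma/T$.

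Finally, evaluating the list at an arm takes $O(n_1)$ kernel evaluations and one triangular solve of cost $O(n_1^2)$. This gives the running time. ∎

## References

- Bhaskara, A., Lattanzi, S., Vassilvitskii, S., Zadimoghaddam, M. (2019). Residual based sampling for online low rank approximation. *FOCS*.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M., Rosasco, L. (2019). Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT*.
- Camilleri, R., Katz-Samuels, J., Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Carl, B., Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*
- De Marchi, S., Schaback, R., Wendland, H. (2005). Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*
- Engel, Y., Mannor, S., Meir, R. (2004). The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*
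- Garnaev, A., Gluskin, E. (1984). On widths of the Euclidean ball. *Soviet Math. Dokl.*
- Iwazaki, S. (2026). Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
- Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, W. V., Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*
- Li, Z., Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- Ma, C., Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
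- Mironov, I. (2017). Rényi differential privacy. *CSF*.
- Mutný, M., Krause, A. (2018). Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- Santin, G., Haasdonk, B. (2017). Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*
- Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Steinwart, I. (2017). A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths. *J. Approx. Theory*.
- Takemori, S., Sato, M. (2021). Approximation theory based methods for RKHS bandits. *ICML*. arXiv:2010.12167.
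- Tomczak-Jaegermann, N. (1987). Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. *C. R. Acad. Sci. Paris*.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*
- Valko, M., Korda, N., Munos, R., Flaounas, I., Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Zhang, Y.-J., Qiu, H., Scarlett, J., Jamieson, K. (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
- Zimmert, J., Lattimore, T. (2022). Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.
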